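# The Local Gaussian Complexity of Additive Models with Arbitrarily Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the local Gaussian complexity of a sum of convex classes, in its offset form, is at most the sum of their complexities. The inequality has constant one and needs no assumption on the correlations between the classes. It yields oracle inequalities for additive regression under every design. In particular, the risk for components of bounded variation grows only linearly in their number. We also determine the distribution-free minimax rate for additive models with $s$ active $\beta$-Hölder components out of $M$. Dependence between the covariates costs nothing for $\beta>1/2$, a factor $\log s$ for $\beta=1/2$, and a power of $s$ for $\beta<1/2$.

**Keywords:** additive models, local Gaussian complexity, distribution-free regression, minimax rates

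## 1 Introduction

Additive models are a standard way to make nonparametric prediction feasible with many covariates. Given classes $F_1,\dots,F_M$, typically of functions of one covariate each, the learner competes with

$$F=F_1+\dots+F_M=\{f_1+\dots+f_M: f_m\in F_m\}.$$

Stone (1985) showed that, for fixed $M$ and a regular design density, additive functions of smoothness $\beta$ can be learned at the univariate rate $n^{-2\beta/(2\beta+1)}$.

When $M$ is large, the factor in front of this rate matters. For independent covariates the centered components are orthogonal and their risks add. Raskutti et al. (2012) obtained sharp rates in this setting for sparse sums of kernel classes, and Sadhanala and Tibshirani (2019) did so for components of bounded variation. Other analyses use incoherence or compatibility conditions (Meier et al., 2009; Koltchinskii and Yuan, 2010; Tan and Zhang, 2019). The recent work of Ferrere et al. (2026) on dependent designs requires a joint density that is bounded above and below uniformly in $M$.

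These conditions ensure that a small sum has small summands. This fails for strongly dependent covariates, where large components can cancel. Identifying the components is then hopeless, but prediction need not be. For kernel classes, Suzuki (2012) gave in-sample bounds without a design condition. To our knowledge, two questions have remained open. Do the local complexities of general convex classes add under arbitrary dependence? And what is the minimax rate of additive regression, as a function of both $n$ and $M$, when the design is unrestricted? We answer both.

**Outline of the contributions.**

- The local Gaussian complexity is subadditive over convex classes and convex penalties, with constant one (Theorem 2).
- For every symmetric convex set, the resulting bound is minimax optimal for sums of sufficiently many copies in the worst relative position (Theorem 4).
- The sum of the individual complexities bounds the excess risk for every fixed design, and for every distribution with bounded labels (Theorems 6 and 7). This removes the independence assumption from the rate for total variation classes (Corollary 8).
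- For $s$ active $\beta$-Hölder components out of $M$, the distribution-free minimax risk has order (Theorem 9)

$$\min\Big\{1,\ \psi_\beta(s)\,n^{-\frac{2\beta}{2\beta+1}}+\frac{s\log(eM/s)}{n}\Big\},\qquad 
\psi_\beta(s)=\begin{cases}s,&\beta>1/2,\\ s\log(es),&\beta=1/2,\\ s^{2/(2\beta+1)},&\beta<1/2.\end{cases}\tag{1}$$

Section 6 compares these results with earlier bounds.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^N$, $\mathbb B$ for its unit ball, and $g$ for a standard Gaussian vector. A nonempty set $K$ has support function $h_K(u)=\sup_{v\in K}\langle u,v\rangle$ and Gaussian width $w(K)=\mathbb E\,h_K(g)$. For a design $\mathbf x=(x_1,\dots,x_N)$ we put $F|_{\mathbf x}=\{(f(x_i))_{i\le N}:f\in F\}$. Function classes are assumed to satisfy the usual measurability conditions. A matrix $A$ has singular values $s_1(A)\ge s_2(A)\ge\dots$ and trace norm $\|A\|_*$.

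For $\beta>0$ let $\ell=\lceil\beta\rceil-1$. The Hölder class $\Sigma_\beta$ consists of the $\ell$ times differentiable functions on $[0,1]$ with $|f^{(\ell)}(t)-f^{(\ell)}(t')|\le|t-t'|^{\beta-\ell}$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are positive and depend at most on the order of smoothness.

## 2 Global Complexities of Additive Models

We first recall what global measures of complexity give without assumptions on the design.

The Gaussian width satisfies $w(K_1+K_2)=w(K_1)+w(K_2)$. For bounded smooth components this gives a risk of order $M/\sqrt n$. The bound is linear in $M$ but slow in $n$.

Dimension is subadditive as well. Approximate every component in a spline space of dimension $h$ (see Györfi et al., 2002, Chapter 22). The variance is of order $Mh/n$. The approximation errors may be aligned, so the squared bias can reach $M^2h^{-2\beta}$. The best choice of $h$ gives

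$$M^{\frac{2\beta+2}{2\beta+1}}\,n^{-\frac{2\beta}{2\beta+1}},\tag{2}$$

which is fast in $n$ but superlinear in $M$. Multiplying covering numbers gives the same exponent.

A finer global quantity is the Wills functional $\mathcal W(K)=\mathbb E\exp\sup_{v\in K}(\langle g,v\rangle-\|v\|^2/2)$. Mourtada (2023, Theorem 5.2 of the revised version) proved that

$$\mathcal W(K_1+K_2)\le \mathcal W(K_1)\,\mathcal W(K_2).\tag{3}$$

This is the closest predecessor of our main inequality. We do not use it, and we compare the two in Section 6.1.

## 3 The Local Gaussian Complexity of Additive Models

A *penalty* is a convex function $\Omega:\mathbb R^N\to[0,\infty]$ that is finite somewhere. Define

$$\delta(\Omega,\theta)=\mathbb E\sup_{v}\big\{2\langle g,v-\theta\rangle-\|v-\theta\|^2-\Omega(v)\big\},\qquad \Delta(\Omega)=\sup_{\theta\in\mathbb R^N}\delta(\Omega,\theta).$$

We identify a nonempty convex set $K$ with the penalty that is $0$ on $K$ and $\infty$ elsewhere. Then $\Delta(K)$ is a Gaussian version of the offset complexity of Liang et al. (2015), taken at the worst center. It is monotone in $K$ and unchanged by taking the closure.

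The following lemma, proved in Appendix A, relates $\Delta$ to the local widths that govern least squares (Bartlett et al., 2005; Chatterjee, 2014).

**Lemma 1 (Basic properties).** *Let $K$ be nonempty and convex.*

1. *$\Delta(K)=\sup_{\theta\in K}\delta(K,\theta)$. For an even penalty, $\Delta(\Omega)=\delta(\Omega,0)$.*
2. *$\Delta(K)\le\min\{\dim\operatorname{span}K,\ 2w(K)\}$.*
3. *For $\theta\in K$, $r>0$ and $\omega=w\big((K-\theta)\cap\sqrt r\,\mathbb B\big)$,*
$$2\omega-r\le\delta(K,\theta)\le2\omega+8\omega^2/r.$$

*In particular, the fixed point $r^*(K)=\inf\{r>0:\sup_{\theta\in K}w((K-\theta)\cap\sqrt r\,\mathbb B)\le r\}$ satisfies $r^*(K)\le\Delta(K)\le10\,r^*(K)$.*

Penalizing each component separately amounts to penalizing their sum by the infimal convolution

$$(\Omega_1\square\cdots\square\Omega_M)(v)=\inf\Big\{\sum_m\Omega_m(v_m):\sum_mv_m=v\Big\}.$$

**Theorem 2 (Subadditivity).** *For all penalties $\Omega_1,\dots,\Omega_M$ on $\mathbb R^N$,*

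$$\Delta(\Omega_1\square\cdots\square\Omega_M)\le\sum_{m=1}^M\Delta(\Omega_m).$$

*In particular, all nonempty convex sets satisfy*

$$\Delta\Big(\sum_mK_m\Big)\le\sum_m\Delta(K_m),\qquad r^*\Big(\sum_mK_m\Big)\le10\sum_mr^*(K_m).$$

**Remark 1.** If the sets lie in mutually orthogonal subspaces, the suprema separate and the inequality for $\Delta$ is an equality. Orthogonal position therefore maximizes $\Delta$.

**Remark 2.** The supremum over centers is needed. A ray from the origin has $\delta(\cdot,0)=1/2$, whereas the sum of two rays at angle $\alpha<\pi$ has $\delta(\cdot,0)=1/2+\alpha/\pi$.

**Remark 3.** Convexity is needed too. On the line, $\Delta(\{0,R\})\to0$ as $R\to\infty$. Yet $\{0,R\}+\{0,R+1\}$ contains a translate of $\{0,1\}$, whose complexity is positive.

**Proof of Theorem 2.** We write the components of a near-maximizer as stochastic integrals. The objective is then bounded by a truncated sum of singular values of the integrand, and this sum is subadditive. Finally, convexity lets us bound the truncated sum of each component by that component's own complexity.

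Truncating a spectrum in this way is the standard device for kernel classes (Mendelson, 2002; Bartlett et al., 2005). Kloft and Blanchard (2011) applied it blockwise to uncorrelated kernels. Here the spectrum is random and varies with time. For Gaussian couplings built from stochastic integrals, compare Eldan et al. (2020).

**Step 1: Representing the maximizer.** Let $\Omega$ be the infimal convolution, and fix $\theta$ and $\varepsilon>0$. The supremum in $\delta(\Omega,\theta)$ runs over tuples $(v_m)$ with finite penalties. The objective depends continuously on the point $(\sum_m v_m,\sum_m\Omega_m(v_m))\in\mathbb R^{N+1}$, so a fixed countable set of tuples suffices. By monotone convergence, a finite set suffices up to an error $\varepsilon$ in expectation.

Hence there are measurable functions $V_m$ of $g$, each with finitely many values, such that $V=\sum_mV_m$ satisfies

$$\delta(\Omega,\theta)\le\varepsilon+\mathbb E\big[2\langle g,V-\mathbb EV\rangle-\|V-\mathbb EV\|^2\big]-\sum_m\mathbb E\,\Omega_m(V_m).\tag{4}$$

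Here we replaced $\theta$ by $\mathbb EV$, using $\mathbb Eg=0$ and $\mathbb E\|V-\theta\|^2\ge\mathbb E\|V-\mathbb EV\|^2$.

Let $g=B_1$ for a standard Brownian motion $B$ in $\mathbb R^N$. By the martingale representation theorem,

$$V_m=\theta_m+\int_0^1A_m(t)\,dB_t,\qquad\theta_m=\mathbb EV_m,$$

with predictable, square integrable matrix processes $A_m$. Put $A=\sum_mA_m$ and

$$\chi(s)=2\min(s,1)-\min(s,1)^2,\qquad T(A)=\sum_i\chi(s_i(A)).$$

We have $\operatorname{tr}A\le\sum_is_i(A)$ and $2s-s^2\le\chi(s)$. Itô's isometry therefore gives

$$\mathbb E\big[2\langle g,V-\mathbb EV\rangle-\|V-\mathbb EV\|^2\big]=\mathbb E\int_0^1\big(2\operatorname{tr}A-\operatorname{tr}AA^\top\big)dt\le\mathbb E\int_0^1T(A)\,dt.\tag{5}$$

**Step 2: Truncating the spectra.** By the Eckart–Young–Mirsky theorem, for every $r\ge0$,

$$\sum_i\min(r,s_i(A))=\min_{h\ge0}\Big(rh+\sum_{i>h}s_i(A)\Big)=\min_H\big(r\operatorname{rank}H+\|A-H\|_*\big).$$

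The last expression is subadditive in $A$, because rank and trace norm are. Since $\chi(s)=2\int_0^1\min(r,s)\,dr$, integration over $r$ yields

$$T(A)\le\sum_mT(A_m).\tag{6}$$

This is a case of the inequality of Rotfel'd (1969).

**Step 3: Splitting the noise of one component.** Fix $m$. Write $A_m=SO$, where $S=(A_mA_m^\top)^{1/2}$ and $O$ is orthogonal and chosen as a Borel function of $A_m$. By functional calculus define the commuting symmetric matrices

$$R=\max(S,I)^{-1},\qquad R'=(I-R^2)^{1/2},\qquad S_0=SR=\min(S,I).$$

Let $B'$ be a Brownian motion independent of $B$. Define $W,W'$, started at zero, by

$$dW=RO\,dB+R'\,dB',\qquad dW'=R'O\,dB-R\,dB'.$$

The $2N\times2N$ coefficient matrix is orthogonal. By Lévy's characterization, $(W,W')$ is a standard Brownian motion in the filtration of $(B,B')$. Moreover $O\,dB=R\,dW+R'\,dW'$, so

$$V_m=\theta_m+U+U',\qquad U=\int_0^1S_0\,dW,\qquad U'=\int_0^1SR'\,dW'.$$

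Every bounded measurable function of $W_1$ is a constant plus a stochastic integral against $W$. By Itô's isometry it is orthogonal to each coordinate of $U'$. Hence $\mathbb E[U'\mid W_1]=0$.

**Step 4: Averaging out the excess.** Put

$$\bar V=\mathbb E[V_m\mid W_1]=\theta_m+\mathbb E[U\mid W_1].$$

Itô's isometry and Jensen's inequality give

$$\mathbb E\langle W_1,\bar V-\theta_m\rangle=\mathbb E\int_0^1\operatorname{tr}S_0\,dt,\qquad \mathbb E\|\bar V-\theta_m\|^2\le\mathbb E\|U\|^2=\mathbb E\int_0^1\operatorname{tr}S_0^2\,dt.$$

By convexity, $\Omega_m(\bar V)\le\mathbb E[\Omega_m(V_m)\mid W_1]$. Now use the standard Gaussian vector $W_1$ and the candidate $v=\bar V$ in the definition of $\delta(\Omega_m,\theta_m)$. Since $2\operatorname{tr}S_0-\operatorname{tr}S_0^2=T(A_m)$, we obtain

$$\mathbb E\int_0^1T(A_m)\,dt-\mathbb E\,\Omega_m(V_m)\le\delta(\Omega_m,\theta_m)\le\Delta(\Omega_m).\tag{7}$$

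Combining (4)–(7) gives $\delta(\Omega,\theta)\le\varepsilon+\sum_m\Delta(\Omega_m)$ for all $\theta$ and $\varepsilon$. The statement on fixed points follows from Lemma 1. ∎

## 4 Lower Bounds

We now construct sums that contain large cubes. Both constructions use the following standard net argument, proved in Appendix A.

**Lemma 3.** *Let $\bar h$ be a random seminorm on $\mathbb R^D$ whose expectation is a norm. Suppose that for every $u$,*

$$\mathbb P\big(|\bar h(u)-\mathbb E\bar h(u)|>\tfrac14\mathbb E\bar h(u)\big)<17^{-D}.$$

*Then, with positive probability, $\bar h(u)\ge\frac12\mathbb E\bar h(u)$ for all $u$.*

The first construction applies to every symmetric convex set. It uses random rotations as in Bourgain et al. (1988).

**Theorem 4 (Lower bound, general sets).** *There are absolute constants $c,C$ with the following property. Let $K\subset\mathbb R^N$ be closed, convex and symmetric, with $K\ne\{0\}$, and let $M\ge CN/\Delta(K)$. Then there are $N'\ge cM\Delta(K)$ and linear isometries $U_m:\mathbb R^N\to\mathbb R^{N'}$ such that*

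$$U_1K+\dots+U_MK\supset[-1,1]^{N'}.$$

**Proof.** Write $\Delta=\Delta(K)\in(0,N]$ and $L=K\cap\sqrt\Delta\,\mathbb B$. Lemma 1 gives $\Delta\le2w(L)+8w(L)^2/\Delta$, so $w(L)\ge\Delta/4$.

Let $M_0=\lceil C_0N/\Delta\rceil$, and let $O_1,\dots,O_{M_0}$ be independent Haar orthogonal matrices. Put $\bar h(u)=M_0^{-1}\sum_mh_L(O_m^\top u)$. For a unit vector $u$,

$$\mathbb E\bar h(u)=\frac{w(L)}{\mathbb E\|g\|}\ge\frac{\Delta}{4\sqrt N}.$$

The function $h_L$ is $\sqrt\Delta$-Lipschitz. By concentration on the sphere, each $h_L(O_m^\top u)$ is sub-Gaussian about its mean, with variance proxy $C\Delta/N$. The probability in Lemma 3 is thus at most $2e^{-cM_0\Delta}$, which is below $17^{-N}$ for a large absolute constant $C_0\ge8$.

For some realization, the support function of $\sum_mO_mL$ is therefore at least

$$\frac{M_0\Delta}{8\sqrt N}\|u\|\ge\sqrt N\|u\|\ge\|u\|_1.$$

So this sum contains $[-1,1]^N$. Repeat the construction in $\lfloor M/M_0\rfloor$ orthogonal copies of $\mathbb R^N$. The remaining summands contain $0$ and can be placed arbitrarily. Since $M_0\le(C_0+1)N/\Delta$, the claim follows. ∎

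Estimating a point of $[-1,1]^{N'}$ in standard Gaussian noise has minimax squared error of order $N'$. Theorem 6 below gives the upper bound $M\Delta(K)$ in every position. Thus $\Delta(K)$ is, up to absolute constants, the worst-case minimax risk per component of a long sum.

The second construction produces an actual design for Hölder components. Put

$$\Lambda_\beta(M)=\begin{cases}1,&\beta>1/2,\\ \log(eM),&\beta=1/2,\\ M^{1/2-\beta},&\beta<1/2,\end{cases}\qquad\text{so that}\qquad\psi_\beta(M)=M\Lambda_\beta(M)^{\frac2{2\beta+1}}.$$

**Theorem 5 (Lower bound, Hölder classes).** *For all integers $k,M\ge1$ there are $N\ge ckM$ points of $[0,1]^M$ on which the functions $\sum_mf_m(x^{(m)})$, $f_m\in\Sigma_\beta$, realize every vector of $[-\gamma,\gamma]^N$, where*

$$\gamma=c\,k^{-\beta}\sqrt M\,\Lambda_\beta(M).$$

**Proof.** We build $k$ blocks of about $M$ points each, and show that the possible values on each block contain a cube.

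**Step 1: The functions.** Fix a smooth function $\phi$ supported in $(0,1)$, with $\phi(1-t)=-\phi(t)$ and $\max|\phi|=1$. Put

$$c_0=2^{-1/2}\int_0^1|\phi|,\qquad D=\max\{1,\lfloor c_0^2M/128\rfloor\}.$$

If $\beta>1/2$, let $Q=\{1\}$. Otherwise let $Q=\{1,2,4,\dots\}\cap[1,D]$. In both cases $\sum_{q\in Q}q^{1/2-\beta}\asymp\Lambda_\beta(M)$. Consider the functions

$$f(t)=\kappa\sum_{q\in Q}(kq)^{-\beta}\sum_{b=0}^{kq-1}\alpha_{q,b}\,\phi(kqt-b),\qquad|\alpha_{q,b}|\le1.\tag{8}$$

For fixed $q$ the bumps have disjoint supports. Over a distance $\eta$, the $\ell$-th derivative of level $q$ therefore changes by at most

$$C\kappa\min\{(kq)^{\ell-\beta},\ (kq)^{\ell+1-\beta}\eta\}.$$

A single such term is at most $C\kappa\eta^{\beta-\ell}$. For $\beta\le1/2$ we have $\ell=0$, and the sum over dyadic $q$ consists of two geometric series with total at most $C\kappa\eta^\beta$. So all functions (8) belong to $\Sigma_\beta$ when $\kappa=\kappa(\beta)$ is small.

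**Step 2: The design.** Given $t^{(1)},\dots,t^{(M)}\in[0,1]^D$, define $kD$ points by

$$x_{j,i}^{(m)}=(j+t_i^{(m)})/k,\qquad0\le j<k,\quad1\le i\le D.$$

Different blocks $j$ involve disjoint sets of coefficients in (8). On each block, the value vectors of the additive functions form a compact convex set with support function $\kappa k^{-\beta}M\bar h(u)$, where

$$\bar h(u)=\frac1M\sum_{m=1}^M\sum_{q\in Q}q^{-\beta}h_q(u,t^{(m)}),\qquad h_q(u,t)=\sum_{b=0}^{q-1}\Big|\sum_{i=1}^Du_i\phi(qt_i-b)\Big|.$$

**Step 3: A random choice.** Let all $t_i^{(m)}$ be independent and uniform. Fix $m$ and $q$, and let $I_b=\{i:\lfloor qt_i^{(m)}\rfloor=b\}$. Given these sets, the values $\phi(qt_i^{(m)}-b)$ for $i\in I_b$ are independent and symmetric, with absolute mean $\sqrt2c_0$. Apply Jensen's inequality to their absolute values and Khintchine's inequality to their signs. This gives

$$\mathbb Eh_q\ge c_0\,\mathbb E\sum_b\|u_{I_b}\|.$$

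The sum on the right is at least $\|u\|$. By Cauchy–Schwarz it is also at least $\sum_i|u_i|\,n_i^{-1/2}$, where $n_i$ is the size of the set containing $i$. Since $\mathbb En_i=1+(D-1)/q\le2D/q$, Jensen's inequality yields

$$\mathbb Eh_q\ge c_0\max\Big\{\|u\|,\ \sqrt{\tfrac q{2D}}\,\|u\|_1\Big\}.\tag{9}$$

Let $a=\sum_{q\in Q}q^{-\beta}$. By (9), $\mathbb E\bar h(u)\ge c_0a\|u\|$. Changing one $t_i^{(m)}$ changes $\bar h(u)$ by at most $2a|u_i|/M$. McDiarmid's inequality thus bounds the probability in Lemma 3 by $2e^{-c_0^2M/32}$.

If $D\ge2$, this is at most $2e^{-4D}<17^{-D}$, so some realization has $\bar h\ge\frac12\mathbb E\bar h$. If $D=1$, the same conclusion holds when every $t^{(m)}$ maximizes $|\phi|$. By the second bound in (9),

$$\kappa k^{-\beta}M\bar h(u)\ge\frac{\kappa c_0k^{-\beta}M}{2\sqrt{2D}}\sum_{q\in Q}q^{1/2-\beta}\,\|u\|_1\ge\gamma\|u\|_1.$$

Each block therefore realizes $[-\gamma,\gamma]^D$, independently of the other blocks. ∎

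## 5 Excess Risk Bounds

We begin with a fixed design and observations $y=\mu+g$, where $\mu\in\mathbb R^N$ is arbitrary. Other noise levels follow by scaling.

**Theorem 6 (Fixed design).** *Let $\Omega=\Omega_1\square\cdots\square\Omega_M$, and let $\hat v$ minimize $\|y-v\|^2+\bar\Omega(v)$, where $\bar\Omega$ is the lower semicontinuous hull of $\Omega$. Then*

$$\mathbb E\|\hat v-\mu\|^2\le\inf_{v_1,\dots,v_M}\Big\{\Big\|\sum_mv_m-\mu\Big\|^2+\sum_m\Omega_m(v_m)\Big\}+\sum_m\Delta(\Omega_m).$$

**Proof.** We use the usual strong convexity argument (e.g., Bellec, 2018). For every $v$,

$$\|y-\hat v\|^2+\bar\Omega(\hat v)+\|\hat v-v\|^2\le\|y-v\|^2+\Omega(v).$$

Substituting $y=\mu+g$ gives

$$\|\hat v-\mu\|^2\le\|v-\mu\|^2+\Omega(v)+\big\{2\langle g,\hat v-v\rangle-\|\hat v-v\|^2-\bar\Omega(\hat v)\big\}.$$

The term in braces has expectation at most $\delta(\bar\Omega,v)=\delta(\Omega,v)\le\Delta(\Omega)$. Now apply Theorem 2. ∎

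For random designs, the usual passage from empirical to population error involves the supremum norm of the class, which grows with $M$. We avoid it by a leave-one-out argument.

Let $(X_i,Y_i)$ be i.i.d. with $|Y_i|\le1$, and let $g_1,\dots,g_n$ be independent standard Gaussians drawn by the learner. For a query $x$, let $\Pi$ be the Euclidean projection onto the closure of $F|_{(X_1,\dots,X_n,x)}$. With $\tau$ denoting clipping to $[-1,1]$, predict

$$\hat f(x)=\tau\big(\Pi(Y_1+g_1,\dots,Y_n+g_n,0)_{n+1}\big).\tag{10}$$

Appending the query with label zero is an idea from linear regression (Vovk, 2001; Azoury and Warmuth, 2001; see also Forster and Warmuth, 2002). The added noise lets us control the effect of the missing label through the divergence of $\Pi$, that is, through its degrees of freedom (Meyer and Woodroofe, 2000).

**Theorem 7 (Random design).** *Let $F_1,\dots,F_M$ be convex classes, not necessarily bounded. For every distribution with $|Y|\le1$,*

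$$\mathbb E(\hat f(X)-Y)^2\le\inf_{f\in F}\mathbb E(f(X)-Y)^2+\frac{15}{n+1}\sum_{m=1}^M\mathbb E\,\Delta\big(F_m|_{(X_1,\dots,X_{n+1})}\big).$$

If $F_m$ acts on the $m$-th covariate, the $m$-th summand depends only on the marginal law of that covariate.

**Proof.** Let $N=n+1$, take $(X_N,Y_N)$ as the test pair, and draw one more Gaussian $g_N$. Let $K$ be the closure of $F|_{(X_1,\dots,X_N)}$. Put $y=(Y_i)_{i\le N}$, $z=y+g$ and $V=\Pi(z)$. Let $z^{[i]}$ be $z$ with its $i$-th entry set to zero.

The map $t\mapsto(\tau(t)-y_i)^2$ is $4$-Lipschitz and is bounded by $(t-y_i)^2$. By exchangeability,

$$N\,\mathbb E(\hat f(X_N)-Y_N)^2=\sum_i\mathbb E\big(\tau(\Pi(z^{[i]})_i)-y_i\big)^2\le\mathbb E\|V-y\|^2+4\sum_i\mathbb E\big|V_i-\Pi(z^{[i]})_i\big|.\tag{11}$$

Condition on all $N$ pairs. Theorem 6, applied to the single set $K$ with $\mu=y$, gives

$$\mathbb E\|V-y\|^2\le\inf_{v\in K}\|v-y\|^2+\Delta(K).\tag{12}$$

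Next fix $i$ and all $g_j$ with $j\ne i$. Let $q(t)$ be the $i$-th coordinate of the projection of $z$ after its $i$-th entry is replaced by $t$. Since $\Pi$ is monotone and nonexpansive, $q$ is nondecreasing and Lipschitz.

Let $\varphi$ be the standard normal density. The Mills ratio $\mathbb P(g_i>u)/\varphi(u)$ is decreasing in $u$ and is less than $7/2$ at $u=-1$. As $|y_i|\le1$,

$$\begin{aligned}\mathbb E|q(z_i)-q(0)|&=\int_0^\infty q'(t)\,\mathbb P(z_i>t)\,dt+\int_{-\infty}^0q'(t)\,\mathbb P(z_i<t)\,dt\\&\le\frac72\int_{\mathbb R} q'(t)\varphi(t-y_i)\,dt=\frac72\,\mathbb E[g_i\,q(z_i)].\end{aligned}$$

The last step is Gaussian integration by parts. The second term of (11) is therefore at most $14\,\mathbb E\langle g,V\rangle$.

Let $V'=\Pi(y+g')$ for an independent copy $g'$ of $g$. Projections satisfy $\|V-V'\|^2\le\langle g-g',V-V'\rangle$. Taking expectations gives $\mathbb E\|V-\mathbb EV\|^2\le\mathbb E\langle g,V\rangle$, and hence

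$$\mathbb E\langle g,V\rangle\le2\,\mathbb E\langle g,V\rangle-\mathbb E\|V-\mathbb EV\|^2\le\delta(K,\mathbb EV)\le\Delta(K).$$

Together with (12), this bounds the conditional right side of (11) by $\inf_{v\in K}\|v-y\|^2+15\Delta(K)$. Apply Theorem 2 and average over the pairs. ∎

We now compute rates, starting with total variation.

**Corollary 8 (Bounded variation).** *Fix an integer $\nu\ge0$. For functions on $[0,1]$ let $J(f)=\operatorname{TV}(f^{(\nu)})$, and put $\rho_n=n^{-(2\nu+2)/(2\nu+3)}$.*

*(a) Let each $F_m$ be a convex class of functions of $x^{(m)}$ with $J\le a_m$. Under every distribution with $|Y|\le1$, the expected excess risk of (10) is at most*

$$C\Big(\frac Mn+\rho_n\sum_ma_m^{2/(2\nu+3)}\Big).$$

*(b) Let $y_i=f^*(x_i)+g_i$ for arbitrary points $x_1,\dots,x_n\in[0,1]^M$, where $f^*(x)=\sum_mf_m^*(x^{(m)})$. For a suitable $\lambda\asymp n^{1/(2\nu+3)}$, the additive fit minimizing $\sum_i(y_i-f(x_i))^2+\lambda\sum_mJ(f_m)$ satisfies*

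$$\frac1n\sum_i\mathbb E\big(\hat f(x_i)-f^*(x_i)\big)^2\le C\rho_n\Big(M+\sum_mJ(f_m^*)\Big).$$

**Proof.** The ball $\{J\le a\}$ is the sum of the polynomials of degree at most $\nu$ and $aG$. Here $G$ is the convex class of functions with $J\le1$ whose derivatives of orders $0,\dots,\nu$ vanish at zero.

We use the known entropy bound $\log\mathcal N(G,\varepsilon,L_2(P))\le C\varepsilon^{-p}$ with $p=1/(\nu+1)$, valid for every probability measure $P$. For $\nu=0$ it follows from van der Vaart and Wellner (1996, Theorem 2.7.5). For $\nu\ge1$ it holds in supremum norm (Birman and Solomjak, 1967; see Mammen and van de Geer, 1997).

On any $N$ points, Dudley's integral bounds the local widths of $aG$ at radius $\sqrt r$ by $C(a^2N)^{p/4}r^{1/2-p/4}$. Lemma 1 and Theorem 2 then give

$$\Delta\big(\{J\le a\}|_{\mathbf x}\big)\le\nu+1+C(a^2N)^{1/(2\nu+3)}.\tag{13}$$

Part (a) follows from Theorem 7.

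For (b), let $J_m(v)$ be the infimum of $J(f)$ over functions with $f(x_i^{(m)})=v_i$ for all $i$. It is a seminorm on a subspace and infinite elsewhere. Put $r=n^{1/(2\nu+3)}$ and

$$Z=\sup\{\langle g,v\rangle:J_m(v)\le1,\ \|v\|^2\le r\}.$$

By (13) and Lemma 1, $\mathbb EZ\le C_1r$. Choose $\lambda=2(C_1+1)r$. Gaussian concentration gives $\mathbb P(2Z>\lambda)\le e^{-r/2}$.

By homogeneity, $\langle g,v\rangle\le Z\max\{J_m(v),\|v\|/\sqrt r\}$ whenever $J_m(v)$ is finite. On the event $2Z\le\lambda$, it follows that

$$2\langle g,v\rangle-\|v\|^2-\lambda J_m(v)\le Z^2/r\le Cr\qquad\text{for all }v.$$

The left side is always at most $\|g\|^2$. As $J_m$ is even, Lemma 1 and Cauchy–Schwarz yield $\Delta(\lambda J_m)\le Cr+\sqrt3\,ne^{-r/4}\le C'r$. Now apply Theorem 6. ∎

Part (a) includes additive isotonic regression with bounded components ($\nu=0$) and additive convex regression with Lipschitz components ($\nu=1$).

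We turn to the minimax rate. Let $\mathcal P(\beta,M,s)$ contain all distributions on $[0,1]^M\times[-1,1]$ whose regression function is almost surely of the form

$$f^*(x)=\sum_{m\in I}f_m(x^{(m)}),\qquad |I|\le s,\quad f_m\in\Sigma_\beta.$$

**Theorem 9 (Distribution-free minimax rate).** *For all $\beta>0$, $n\ge1$ and $1\le s\le M$,*

$$\inf_{\hat f}\sup_{P\in\mathcal P(\beta,M,s)}\mathbb E\|\hat f-f^*\|^2_{L_2(P)}\asymp\min\Big\{1,\ \psi_\beta(s)\,n^{-\frac{2\beta}{2\beta+1}}+\frac{s\log(eM/s)}n\Big\},$$

*with constants depending only on $\beta$.*

**Proof.** Write $\rho=n^{-2\beta/(2\beta+1)}$.

**Step 1: Upper bound for a known support.** Let $E_l$ be the space of piecewise polynomials of degree at most $\ell$ on the $2^l$ dyadic cells of $[0,1]$. For $f\in\Sigma_\beta$, let $\pi_lf\in E_l$ consist of the Taylor polynomials at the left endpoints. Then $\|f-\pi_lf\|_\infty\le2^{-l\beta}$.

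Choose integers $0\le l_0\le L$ with $2^{l_0}\asymp n^{1/(2\beta+1)}$ and $2^L\asymp(s^2n)^{1/(2\beta+1)}$. For each covariate in $I$ use the convex class

$$F_m=E_{l_0}+\sum_{l=l_0+1}^L\big\{f\in E_l:\|f\|_\infty\le2^{1+\beta}2^{-l\beta}\big\}.$$

By telescoping, it contains $\pi_Lf_m$. The squared approximation error of the sum is thus at most

$$s^22^{-2L\beta}\lesssim s^{2/(2\beta+1)}\rho\le\psi_\beta(s)\rho.$$

On $N=n+1$ points, level $l$ lies in a ball of radius $C\sqrt N2^{-l\beta}$ inside a subspace of dimension at most $(\ell+1)2^l$. Theorem 2 and Lemma 1 give

$$\frac{\Delta(F_m|_{\mathbf x})}N\lesssim\frac{2^{l_0}}n+\frac1{\sqrt n}\sum_{l=l_0+1}^L2^{l(1/2-\beta)}\lesssim\rho\sum_{j=0}^{L-l_0}2^{j(1/2-\beta)}\lesssim\frac{\psi_\beta(s)}s\,\rho.$$

The last step uses $2^{L-l_0}\asymp s^{2/(2\beta+1)}$. By Theorem 7, the predictor (10) satisfies $\mathbb E\|\hat f-f^*\|_{L_2(P)}^2\lesssim\psi_\beta(s)\rho$.

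**Step 2: Upper bound for an unknown support.** Compute this predictor on half of the sample for each of the $\binom Ms$ supports. Aggregate the results on the other half by the progressive mixture rule.

Given $H$ predictors and $n'$ fresh observations, with predictions and labels in $[-1,1]$, the expected risk of this rule exceeds that of the best predictor by at most $8\log H/(n'+1)$ (see Audibert, 2009). This adds $Cs\log(eM/s)/n$. Finally, the zero predictor has error at most $1$.

**Step 3: Lower bound.** Apply Theorem 5 to $s$ of the covariates, with $k=\lceil(\Lambda_\beta(s)^2n)^{1/(2\beta+1)}\rceil$. Both $\gamma^2$ and $N/n$ are then at least $c\psi_\beta(s)\rho$. Lemma 10 in Appendix A gives the lower bound $c\min\{1,\psi_\beta(s)\rho\}$.

If $M<2s$, the remaining term is at most $2s/n\le2\psi_\beta(s)\rho$, and we are done. Otherwise let $b=\lfloor\log_2(M/s)\rfloor\ge1$, and take $s$ groups of $b$ points. Reserve one covariate for each pair consisting of a group and a pattern $\epsilon\in\{\pm1\}^b$. Let this covariate equal $(1+\epsilon_i)/2$ at the $i$-th point of its group and $1/2$ at all other points.

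The function $t\mapsto t-1/2$ lies in $\Sigma_\beta$. Applying it to one covariate per group realizes every vector of $\{\pm1/2\}^{sb}$. Lemma 10 gives the lower bound $c\min\{1,s\log(eM/s)/n\}$. The larger of the two lower bounds has the claimed order. ∎

Since $\Sigma_{\nu+1}\subset\{J\le1\}$, Theorem 9 and Corollary 8(a) also determine the distribution-free minimax rate for sums of $M$ unit total variation balls. It is $\min\{1,M\rho_n\}$.

## 6 Discussion

We compare our bounds with the global ones, discuss the remaining assumptions, and examine the role of smoothness.

### 6.1 Global vs. Local Bounds

The rate (1) improves the factor in front of $n^{-2\beta/(2\beta+1)}$ in (2) by a power of $M$ for every $\beta$. For Lipschitz components, (2) guarantees consistency when $M=o(n^{1/2})$. Theorem 9 with $s=M$ shows that the exact condition is $M=o(n^{2/3})$.

Jensen's inequality and translation invariance of $\mathcal W$ give $\Delta(K)\le2\log\mathcal W(K)$. Mourtada's inequality (3) therefore implies

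$$\Delta\Big(\sum_mK_m\Big)\le2\sum_m\log\mathcal W(K_m).$$

For bounded classes with polynomial entropy, this gives the same order as Theorem 2. In general it can be larger by an unbounded factor. For a $D$-dimensional ball of radius $R\to\infty$, $\log\mathcal W$ grows like $D\log R$, while $\Delta\le D$. Theorem 4 shows that $\Delta$ is the right cost per component for every symmetric convex set.

For Hilbert norm balls, linear growth in $M$ can also be obtained from subadditivity of the effective dimension or of the information gain (see Krause and Ong, 2011, and Suzuki, 2012). Theorem 2 extends this property to all convex classes and penalties, including those for which linear smoothers are suboptimal.

### 6.2 Discussion of the Assumptions

Corollary 8(b) attains, for every design, the rate that Sadhanala and Tibshirani (2019) established for independent covariates. Its estimator is the additive locally adaptive spline, which has the same fitted values as additive trend filtering for $\nu\in\{0,1\}$.

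Our guarantees concern prediction and hold in expectation. Individual components need not be identifiable, and the predictor (10) is not itself additive. Leaving the class is unavoidable in the generality of Theorem 7, since even for linear classes no proper estimator has such a guarantee (Shamir, 2015).

Each prediction of (10) requires one convex projection. The sparse estimator in Theorem 9 enumerates supports, and we make no claim that it is efficient.

### 6.3 The Impact of the Smoothness Parameter $\beta$

Take $s=M$ and suppose the covariates are independent. The centered residuals $f_m-\pi_{l_0}f_m$ are then orthogonal. Theorem 7 with $F_m=E_{l_0}$ gives an error of order at most $Mn^{-2\beta/(2\beta+1)}$ for every $\beta$. Comparison with (1) shows three regimes.

- For $\beta>1/2$, no design is harder than this benchmark.
- For $\beta<1/2$, the worst rate is that of identical covariates, where the model collapses to the univariate class $M\Sigma_\beta$.
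- For $\beta=1/2$, independent and identical covariates both allow the rate $M/\sqrt n$. The worst design is harder than either by the factor $\log M$, as long as the risk stays below a constant.

In the critical case, the design of Theorem 5 makes about $\log M$ resolution levels contribute equally to the same cube. A related logarithm occurs in the entropy of convex hulls at the critical exponent (Gao, 2001).

## 7 Conclusion

The offset Gaussian complexity of a sum of convex classes is largest when the classes are orthogonal. An additive model can therefore be analyzed one component at a time, whatever the joint law of its covariates. This gives optimal distribution-free rates for total variation and Hölder components. For Hölder components, it also shows that dependence starts to make prediction harder exactly at $\beta=1/2$.

## Appendix A. Lemmata and Proofs

**Proof of Lemma 1.** *Part 1.* Inequality (4) with $M=1$ gives $\delta(K,\theta)\le\varepsilon+\delta(K,\mathbb EV)$, and $\mathbb EV\in K$ by convexity.

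For a general penalty, $\delta(\Omega,\theta)=N-\mathbb E\,e(\theta+g)$, where $e(z)=\inf_v\{\|z-v\|^2+\Omega(v)\}$ is convex. If $\Omega$ is even, then $\delta(\Omega,\cdot)$ is concave and even, so it is maximal at zero.

*Part 2.* Let $\theta\in K$. The supremum defining $\delta(K,\theta)$ is at most the squared norm of the projection of $g$ onto $\operatorname{span}K$. It is also at most $2h_K(g)-2\langle g,\theta\rangle$. Take expectations.

*Part 3.* Let $L=(K-\theta)\cap\sqrt r\,\mathbb B$ and $h=h_L(g)\ge0$. Restricting the supremum to $L$ gives the lower bound.

For the upper bound, the objective is at most $2h$ on $L$. If $u\in K-\theta$ has norm $t\sqrt r$ with $t>1$, then $u/t\in L$, and so

$$2\langle g,u\rangle-\|u\|^2\le2th-t^2r\le h^2/r.$$

Let $R=\sup_{u\in L}\|u\|$. Since $0\in L$, we have $\omega\ge R/\sqrt{2\pi}$. The Gaussian Poincaré inequality gives $\mathbb Eh^2\le\omega^2+R^2\le8\omega^2$, which proves the upper bound.

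Finally, if $\omega\le r$ for all $\theta\in K$, then $\Delta(K)\le10r$. Conversely, if $r>\Delta(K)$, then $2\omega\le\Delta(K)+r<2r$ for all $\theta\in K$. This proves the comparison with $r^*(K)$. ∎

**Proof of Lemma 3.** The unit sphere of the norm $\mathbb E\bar h$ has a $1/8$-net in that norm with at most $17^D$ points. With positive probability, $3/4\le\bar h\le5/4$ on the net. On this event, the maximum $H$ of $\bar h$ on the sphere satisfies $H\le5/4+H/8$, so $H\le10/7$. Hence $\bar h\ge3/4-10/56>1/2$ on the sphere. ∎

The last lemma is a standard application of Assouad's method.

**Lemma 10.** *Suppose a class is closed under multiplication by scalars in $[0,1]$ and realizes every vector of $\{\pm\gamma\}^N$ on some $N$ points. Then its minimax squared $L_2(P)$ error from $n$ observations, over distributions with $|Y|\le1$ and regression function in the class, is at least $c\min\{1,\gamma^2,N/n\}$.*

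**Proof.** Let $a=\min\{\gamma,1/2,\sqrt{N/n}\}$. Take $X$ uniform on the $N$ points, and $Y\in\{\pm1\}$ with mean $a\epsilon_i$ at the $i$-th point, where $\epsilon$ is uniform on $\{\pm1\}^N$.

If two sign vectors differ in one entry, the laws of the corresponding samples have Kullback–Leibler divergence

$$\frac nN\,a\log\frac{1+a}{1-a}\le\frac{4na^2}N\le4.$$

By the Bretagnolle–Huber inequality, every guess of $\epsilon_i$ is wrong with probability at least $e^{-4}/4$. Each point at which an estimator has the wrong sign contributes at least $a^2/N$ to its squared error. Summing over the points proves the claim. ∎
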